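\documentclass[10pt]{amsart}

\usepackage[letterpaper,textwidth=6in,textheight=8in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\br}[1]{\langle #1\rangle}

\title[Flow convergence without force convergence]{Flow Convergence without Force Convergence: Uniform Mixing and Invariant Tori for Trigonometric Weierstrass Potentials}
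\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom

\begin{abstract}
Refining a Weierstrass potential can make the classical force diverge. We show that much of the exact Hamiltonian dynamics is nevertheless stable. Our potentials consist of a smooth baseline and a smooth function of $\sum_{n\le N}a^n\phi_n(b^nx)$, where the $\phi_n$ are uniformly bounded trigonometric polynomials on $\R^d$ with a common finite frequency set. The parameters $0<a<1<b$ are arbitrary, so the limit may be nowhere differentiable, with an arbitrarily small H\"older exponent. The central result is a normal form. Away from a closed null set of momenta, and either locally in space or at small coupling, a volume-preserving H\"older homeomorphism transforms the Hamiltonian into one of class $C^{2d+3}$, with bounds independent of $N$. It follows that the exact flows converge at a geometric rate for as long as the momentum stays away from that null set. For Gaussian and similar baselines, exactly integrated Hamiltonian Monte Carlo with a random duration, whose law has an absolutely continuous part, has a spectral gap independent of $N$. For periodic models at small coupling, invariant tori fill most of any bounded momentum region, also at $N=\infty$. Lacunarity alone does not explain this persistence. In a planar example whose successive scales are rotated by an irrational angle, no invariant Lagrangian graph survives refinement at any fixed coupling and any fixed energy above the maximum of the potential.
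\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Hamiltonian Monte Carlo (HMC) explores a target by following Newton's equation from freshly drawn momenta \cite{Duane}. The exactly integrated chain is the benchmark that numerical implementations approximate. When its duration is random, geometric ergodicity and quantitative $L^2$ rates are known for this chain or its continuous-time version \cite{ADNR,BS,LuWang}. These results depend on derivatives of the potential, typically on a bound for its Hessian. They give no uniform information about a sequence of potentials that converges only in a H\"older norm.

Such sequences arise in multiscale inference. Deng and Yang \cite{DengYang} studied posteriors built from the sums
$$
W_N(x)=\sum_{n=0}^Na^n\phi(b^nx),\qquad 0<a<1<ab.
$$
They showed that the posteriors converge like $a^N$, whereas the force increments grow like $(ab)^N$, so that a leapfrog half-kick of fixed size has no limit. They replaced the force by a difference quotient, proved local convergence of the resulting kernels, and noted that their analysis yields no resolution-uniform spectral gap. Plech\'a\v c and Simpson \cite{PlechacSimpson} and Vogrinc and Kendall \cite{VogrincKendall} had earlier found that roughness degrades discretized Langevin proposals. All these obstructions concern a time discretization. They leave open whether the Hamiltonian dynamics itself degenerates under refinement.

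General theory does not decide the matter. The rough-flow theorems of Ambrosio \cite{Ambrosio} and of Champagnat and Jabin \cite{ChampagnatJabin} need a force in $BV$ or in $H^{3/4}\cap L^\infty$. Here the limiting potential may be nowhere differentiable \cite{Hardy}, and the force is then only a distribution. The finitely differentiable Kolmogorov--Arnold--Moser (KAM) theorems of P\"oschel \cite{Poschel82}, Salamon \cite{Salamon}, and Bounemoura \cite{Bounemoura} assume more than $2d$ derivatives. Cheng and Wang \cite{ChengWang} showed that a given torus can be destroyed by perturbations that are small in $C^{2d-\delta}$.

The closest earlier results exploit sparse spectra. Wang and You \cite{WangYou} replaced the Euclidean length of a Fourier mode by an adapted length, and obtained KAM reducibility for linear cocycles of Weierstrass type. The weight used below is an instance of that idea. For a cocycle, however, the base rotation is prescribed, whereas a Hamiltonian change of variables moves the point at which the rough function is evaluated. The preprint \cite{Lacunary} proves a KAM theorem for merely continuous perturbations with spectrum in lacunary blocks, and remarks that its ideas also apply to Hamiltonian systems. We shall see that geometric lacunarity by itself is not sufficient for mechanical Hamiltonians. The directions of the frequencies matter.

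We consider potentials $V+F(W_N)$ on $\R^d$, where $V$ and $F$ are smooth and $W_N$ is a vector-valued hierarchy of trigonometric polynomials with a common finite frequency set. This class contains the discretized likelihoods in the three sampling experiments of \cite{DengYang}. The main tool, Theorem~\ref{thm:normal-form}, transforms a small Hamiltonian perturbation of this type into a $C^{2d+3}$ one, away from a closed null set $\Sigma$ of momenta. Two observations lead to it. Since all frequencies are dilates of finitely many vectors by powers of one ratio, interactions of bounded order generate only a compact countable set of directions. Resonances outside $\Sigma$ therefore have high order, and they are as small as the Fourier modes of a smooth function. This structure survives the changes of variables provided that the scales are removed from the finest to the coarsest, as in reiterated homogenization \cite{AllaireBriane}. A KAM iteration proceeds in the opposite order.

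Four dynamical results are obtained. First, for all $0<a<1<b$ and without any smallness assumption, the exact flows converge for as long as the momentum stays away from $\Sigma$ (Theorem~\ref{thm:flow}). Second, for baselines of Gaussian type and duration laws with an absolutely continuous part, exactly integrated HMC has a resolution-uniform spectral gap on all of $\R^d$ (Theorem~\ref{thm:gap}). Third, periodic models at small coupling have invariant tori of nearly full measure in any bounded momentum region, and these tori converge under refinement (Theorem~\ref{thm:tori}). Fourth, the last conclusion fails for a lacunary hierarchy whose scales are rotated as well as dilated (Theorem~\ref{thm:rotated}).

Section~\ref{sec:algebra} introduces the target family, its resonant momenta, and an adapted Fourier algebra. Section~\ref{sec:normal-form} constructs the normal form. Section~\ref{sec:dynamics} derives flow convergence and the spectral gap. Section~\ref{sec:tori} treats invariant tori and discusses the scope of the results, and Section~\ref{sec:conclusion} concludes. Two auxiliary inequalities are proved in the appendices.

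\section{Nested trigonometric hierarchies and their Fourier algebra}
\label{sec:algebra}

This section encodes the dilation structure in a weight on frequency space. The weight grows slowly on the frequencies of the hierarchy, so that the rough potential has finite norm. It grows rapidly on the frequencies that can resonate with a given momentum outside $\Sigma$.

\subsection{The target family}
\label{subsec:family}

Fix $d,d'\ge1$, numbers $0<a<1<b$, and a finite set $\Kcal=-\Kcal\subset\R^d$. Let
$$
\phi_n(x)=\sum_{k\in\Kcal}c_{n,k}e^{ik\cdot x},\qquad
c_{n,-k}=\overline{c_{n,k}}\in\mathbb C^{d'},\qquad \sup_{n,k}|c_{n,k}|<\infty .
$$
For $N\in\N\cup\{\infty\}$, define
\begin{equation}
W_N(x)=\sum_{n=0}^Na^n\phi_n(b^nx),\qquad
U_N=V+F(W_N),\qquad
H_N(x,p)=\tfrac12|p|^2+U_N(x).
\label{eq:family}
\end{equation}
Here $F:\R^{d'}\to\R$ and $V:\R^d\to\R$ are smooth, and each derivative of $V$ of order at least two is bounded. These are the standing assumptions of the paper. For finite $N$, the Hamiltonian $H_N$ has a complete flow $\Phi^N_t$.

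We write $\br\xi=1+|\xi|$, $|z|=|x|+|p|$ for $z=(x,p)$, and $|A|$ for Lebesgue measure. Positive constants $c$ and $C$ may change from line to line and never depend on $N$. Choose $\kappa$ and define $r,s,q$ by
\begin{equation}
0<\kappa\le\tfrac13,\qquad ab^{3\kappa}<1,\qquad
r=2d+3,\qquad s=10(r+1),\qquad q=\lceil 2s/\kappa\rceil .
\label{eq:parameters}
\end{equation}

\subsection{Resonant momenta}

Let $\Lambda=\{b^nk:n\in\Z,\ k\in\Kcal\cup\{0\}\}$. Let $\Gamma$ be the set of directions $\xi/|\xi|$ of the nonzero sums $\xi$ of at most $q$ elements of $\Lambda$. The set of resonant momenta is
$$
\Sigma=\{0\}\cup\bigcup_{e\in\Gamma}e^\perp .
$$
It does not depend on $V$, $F$, or the coefficients $c_{n,k}$.

\begin{proposition}[Thinness of the resonant set]
\label{prop:thin}
The set $\Gamma$ is compact and at most countable. Consequently, $\Sigma$ is closed and has Lebesgue measure zero.
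\end{proposition}

\begin{proof}
Countability is clear. Consider nonzero sums $\xi^{(l)}=\sum_{i=1}^qb^{n_i(l)}k_i(l)$ whose directions converge as $l\to\infty$. Along a subsequence, each $k_i(l)$ is constant, and each difference $n_i(l)-n_{i'}(l)$ is either constant or tends to $\pm\infty$. Group together the indices whose differences are constant. Then
$$
\xi^{(l)}=\sum_gb^{n_g(l)}v_g,
$$
where each $v_g$ is a fixed sum of at most $q$ elements of $\Lambda$, and the differences between distinct exponents $n_g(l)$ diverge. Some $v_g$ is nonzero. Among the nonzero ones, the vector with the largest exponent determines the limiting direction, which therefore lies in $\Gamma$.

Compactness of $\Gamma$ makes $\Sigma$ closed, and a countable union of hyperplanes is null.
\end{proof}

We call $(p_0,\rho)$ a \emph{nonresonant pair} if $0<\rho\le1$ and $40\rho\le\dist(p_0,\Sigma)$. Every $p_0\notin\Sigma$ belongs to such a pair. Given a pair, put
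$$
B_\sigma=\{p\in\R^d:|p-p_0|<\sigma\rho\},\qquad
\Ccal=\{\xi\in\R^d:|p_0\cdot\xi|\le20\rho|\xi|\}.
$$
Constants may depend on the pair.

\subsection{An adapted weight}

Define
$$
m(\xi)=\inf\Bigl\{\br{\xi_0}^s\prod_{i=1}^n\br{\xi_i}^\kappa:\
n\ge0,\ \ \xi=\xi_0+\dots+\xi_n,\ \ \xi_0\in\R^d,\ \ \xi_1,\dots,\xi_n\in\Lambda\Bigr\}.
$$
This function is even and upper semicontinuous. Directly from the definition,
\begin{equation}
1\le m(\xi)\le\br\xi^s,\qquad m(\xi+\xi')\le m(\xi)m(\xi'),\qquad
m(\xi)\le\br\xi^\kappa\quad(\xi\in\Lambda).
\label{eq:weight}
\end{equation}

\begin{proposition}[Growth of the weight on the resonant cone]
\label{prop:cone}
For every nonresonant pair there is $c>0$ such that $m(\xi)\ge c\br\xi^s$ for all $\xi\in\Ccal$.
\end{proposition}

\begin{proof}
We may assume $L=|\xi|\ge1$. Take a decomposition $\xi=\xi_0+\dots+\xi_n$ as above, and call $\xi_i$ large if $i\ge1$ and $|\xi_i|\ge\sqrt L$. If at least $q$ terms are large, the product is at least $L^{q\kappa/2}\ge L^s$.

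Otherwise the sum $v$ of the large terms satisfies $|p_0\cdot v|\ge40\rho|v|$. Hence
$$
20\rho L\ge|p_0\cdot\xi|\ge40\rho L-(40\rho+|p_0|)\,|\xi-v|,
$$
and $|\xi-v|\ge2cL$. Either $|\xi_0|\ge cL$, which gives the required bound, or the remaining terms $\xi_i$ have total length at least $cL$. In the latter case we use $1+t\ge2^{t/\sqrt L}$ for $0\le t\le\sqrt L$. The product is then at least $2^{\kappa c\sqrt L}$, which dominates a constant multiple of $L^s$.
\end{proof}

Let $G$ be $\R^d$ or $\T^d=\R^d/2\pi\Z^d$. We write $u(x)=\int\widehat u(\xi)e^{i\xi\cdot x}\,d\xi$, where $d\xi$ is Lebesgue measure on $\R^d$ in the first case and counting measure on $\Z^d$ in the second. By \eqref{eq:weight}, the norms
$$
\|u\|_{\Acal}=\int|\widehat u(\xi)|\,m(\xi)\br\xi^{\kappa}\,d\xi,\qquad
\|u\|_{\Acal^+}=\int|\widehat u(\xi)|\,m(\xi)\br\xi^{2\kappa}\,d\xi
$$
define Banach algebras $\Acal(G)\supset\Acal^+(G)$. Moreover,
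\begin{equation}
\|u\|_{\Acal^+}\le C\|u\|_{H^{s+d+1}},\qquad
\|e^{i\xi\cdot x}u\|_{\Acal^+}\le\br\xi^{3\kappa}\|u\|_{\Acal^+}\quad(\xi\in\Lambda),
\label{eq:algebra}
\end{equation}
where $\xi$ must also be an integer vector if $G=\T^d$. The next estimate accommodates nonlinear likelihoods. Its proof is in Appendix~\ref{app:composition}.

\begin{proposition}[Composition with a smooth function]
\label{prop:composition}
For every $A>0$ there is $C$ with the following property. Let $y_0\in\R^{d'}$ and $f,g:G\to\R^{d'}$ satisfy $|y_0|,\|f\|_{\Acal^+},\|g\|_{\Acal^+}\le A$. If $G=\R^d$, assume also that $f$ and $g$ are supported in $\{|x|\le A\}$. Then
$$
\|F(y_0+f)-F(y_0+g)\|_{\Acal}\le C\|f-g\|_{\Acal}.
$$
\end{proposition}

\section{A smooth normal form for rough Hamiltonians}
\label{sec:normal-form}

We now transfer the roughness from the Hamiltonian to a change of variables. The construction has an algebraic part, which removes one dyadic scale at a time, and a geometric part, which controls the composition of the resulting maps. Fix a nonresonant pair, and let $Z_\sigma=G\times B_\sigma$. When $G=\T^d$, maps are lifted to the universal cover.

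\begin{theorem}[Smooth normal form]
\label{thm:normal-form}
There are $\epsilon_0,C>0$ with the following property. To every real $u\in\Acal(G)$ with $\|u\|_\Acal\le\epsilon_0$ one can assign a function $R_u\in C^r(Z_6)$ and a volume-preserving homeomorphism $\Psi_u$ of $G\times\R^d$ such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.6em]
\item On $Z_6$ one has $(\frac12|p|^2+u)\circ\Psi_u=K_u$, where $K_u=\frac12|p|^2+R_u$. Moreover,
$$
\|R_u\|_{C^r}+\|\Psi_u^{\pm1}-\id\|_{L^\infty}\le C\|u\|_\Acal .
$$
\item For two such functions $u,v$ and for $|z-z'|\le1$,
$$
\|R_u-R_v\|_{C^r}\le C\|u-v\|_\Acal,\qquad
|\Psi_u^{\pm1}(z)-\Psi_v^{\pm1}(z')|\le C\bigl(|z-z'|+\|u-v\|_\Acal\bigr)^{\kappa/8}.
$$
\item The position component of $\Psi_u-\id$ is $C\|u\|_\Acal$-Lipschitz. For every $x$, the map $p\mapsto\Psi_u^{-1}(x,p)$ is $2$-Lipschitz.
\item The image under $\Psi_u$ of an orbit of $K_u$ in $Z_6$ satisfies $\dot x=p$. If $u\in C^2$ has bounded first and second derivatives, it also satisfies $\dot p=-\nabla u(x)$. If $\widehat u$ has bounded support, then $\Psi_u$ is a smooth symplectic diffeomorphism.
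\end{enumerate}
\end{theorem}

\subsection{Elimination from the finest scale to the coarsest}
\label{subsec:elimination}

A transformation that removes a coarse mode displaces $x$ by many fine wavelengths. It would spread each fine mode over a broad band and destroy the structure recorded by $m$. We therefore remove the fine modes first. Each step is a standard Lie-series step in a weighted Fourier norm; compare \cite{Poschel93}.

To track the dependence on the potential, we work with a family $u+\zeta u'$, where $\zeta\in\mathbb C$ and $|\zeta|<3$. The functions $u,u'$ are real, have spectrum in $\{|\xi|\le2^J\}$, and satisfy $\|u\|_\Acal,\|u'\|_\Acal\le\epsilon/4$. No constant below depends on $J$ or $\epsilon$. Put
$$
\nu=\frac\kappa4,\qquad M=\frac{s(1+\nu)}\nu,\qquad
\lambda_j=2^j,\qquad L_j=\lambda_j^{1+\nu},\qquad
\rho_j=(10-\lambda_j^{-\nu})\rho,
$$
and $\delta_j=(\rho_j-\rho_{j-1})/3$. Thus $\delta_j$ is a constant multiple of $\lambda_j^{-\nu}$. For functions whose Fourier coefficients are holomorphic in $(p,\zeta)$, define
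$$
\|f\|_{j,\varrho}=\int\sup_{\substack{p\in\mathbb C^d,\ |p-p_0|<\varrho\\|\zeta|<3}}
|\widehat f(\xi,p,\zeta)|\;m(\xi)\Bigl(1+\frac{|\xi|}{\lambda_j}\Bigr)^M d\xi,
\qquad \|f\|_j=\|f\|_{j,\rho_j}.
$$
These norms are submultiplicative, and
$$
\|\partial_pf\|_{j,\varrho-\delta}\le C\delta^{-1}\|f\|_{j,\varrho},\qquad
\|f\|_{j-1,\varrho}\le2^M\|f\|_{j,\varrho}.
$$
If $f$ has spectrum in $\{|\xi|\le2\lambda_j\}$, then $\|f\|_{j,\varrho}\le3^M\|f\|_{i,\varrho}$ for every $i$.

At stage $j$ we treat a Hamiltonian $\frac12|p|^2+g_j+f_j$. The spectrum of $g_j$ lies in $\{|\xi|\le\lambda_j\}$, and that of $f_j$ lies in $\{\lambda_j<|\xi|\le L_j\}\setminus\Ccal$. Start with $g_J=u+\zeta u'$ and $f_J=h_J=0$. For $j=J,\dots,1$, define
\begin{equation}
\widehat\chi_j=\frac{\widehat f_j}{i\,p\cdot\xi},\qquad
e_j=\sum_{n\ge1}\frac1{n!}\ad_j^n\Bigl(g_j+\frac n{n+1}f_j\Bigr),
\label{eq:step}
\end{equation}
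where $\ad_jw=\partial_xw\cdot\partial_p\chi_j-\partial_pw\cdot\partial_x\chi_j$. There is no small divisor, because $|p\cdot\xi|\ge10\rho|\xi|$ whenever $\xi\notin\Ccal$ and $|p-p_0|<10\rho$. Since $\ad_j(\frac12|p|^2)=-f_j$, we have the formal identity
\begin{equation}
\exp(\ad_j)\bigl(\tfrac12|p|^2+g_j+f_j\bigr)=\tfrac12|p|^2+g_j+e_j .
\label{eq:lie}
\end{equation}
Now split by frequency,
\begin{equation}
g_j+e_j=g_{j-1}+f_{j-1}+h_{j-1}.
\label{eq:split}
\end{equation}
The first two terms collect the frequencies allowed at stage $j-1$. The term $h_{j-1}$ collects all other frequencies and is set aside. Since $L_0=\lambda_0$, the recursion ends with $f_0=0$. Increasing $J$ only adds trivial steps.

\begin{proposition}[Uniform bounds for the recursion]
\label{prop:recursion}
If $\epsilon$ is sufficiently small, then
\begin{align}
\|e_j\|_{j,\rho_j-2\delta_j}&\le\epsilon\lambda_j^{-\kappa}&&(1\le j\le J),
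\label{eq:e-bound}\\
\|f_j\|_j+\|h_j\|_j&\le C\epsilon\lambda_j^{-\kappa}&&(0\le j\le J).
\label{eq:f-bound}
\end{align}
As functions of $(x,p,\zeta)\in Z_8\times[-2,2]$,
\begin{equation}
\|g_0\|_{C^{r+1}}\le C\epsilon,\qquad
\|h_j\|_{C^{r+1}}\le C\epsilon\lambda_j^{r+1-s}.
\label{eq:h-bound}
\end{equation}
\end{proposition}

\begin{proof}
We use downward induction. Assume \eqref{eq:e-bound} for all indices greater than $j$, and write $\lambda=\lambda_j$. By \eqref{eq:split}, $g_j$ is the part of $u+\zeta u'+\sum_{i>j}e_i$ with $|\xi|\le\lambda$. For $j<J$, the function $f_j+h_j$ is the part of $g_{j+1}+e_{j+1}$ with $|\xi|>\lambda$. The factor $\br\xi^\kappa$ in the norm of $\Acal$ therefore gives
$$
\|f_j\|_j+\|h_j\|_j\le3^M\epsilon\Bigl(\lambda^{-\kappa}+\sum_{i>j}\lambda_i^{-\kappa}\Bigr),
$$
which is \eqref{eq:f-bound}. The same description of $g_j$, and the fact that $u+\zeta u'$ does not depend on $p$, give
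$$
\|\partial_xg_j\|_j\le C\epsilon\lambda^{1-\kappa},\qquad
\|\partial_pg_j\|_j\le C\epsilon\sum_{i>j}\delta_i^{-1}\lambda_i^{-\kappa}\le C\epsilon .
$$

Let $j\ge1$. From \eqref{eq:step} and \eqref{eq:f-bound},
\begin{equation}
\lambda\|\chi_j\|_j+\|\partial_x\chi_j\|_j\le C\epsilon\lambda^{-\kappa}.
\label{eq:chi-bound}
\end{equation}
In the norm $\|\cdot\|_{j,\rho_j-\delta_j}$, and for $w\in\{g_j,f_j\}$, we thus have
$$
\|\partial_p\chi_j\|\le C\epsilon\lambda^{\nu-1-\kappa},\qquad
\|\partial_xw\|\le C\epsilon\lambda^{1+\nu-\kappa},\qquad
\|\partial_pw\|\le C\epsilon .
$$
Since $2\nu\le\kappa$, it follows that $\|\ad_jw\|_{j,\rho_j-\delta_j}\le C\epsilon^2\lambda^{-\kappa}$.

To estimate $\ad_j^nw$, decrease the radius by $\delta_j/n$ at each of the remaining $n-1$ brackets. Each of them acts on a function with spectrum in $\{|\xi|\le nL_j\}$. It therefore multiplies the norm by at most
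$$
CnL_j\,\epsilon\lambda^{\nu-1-\kappa}+Cn\delta_j^{-1}\epsilon\lambda^{-\kappa}\le Cn\epsilon .
$$
Using $n^{n-1}/n!\le e^n$, we obtain
\begin{equation}
\frac1{n!}\|\ad_j^nw\|_{j,\rho_j-2\delta_j}\le(C\epsilon)^n\,\epsilon\lambda^{-\kappa}.
\label{eq:ad-bound}
\end{equation}
The constant is independent of $j$. Summing over $n$ proves \eqref{eq:e-bound} for small $\epsilon$ and closes the induction.

The bound on $g_0$ follows from Cauchy's estimates, since its spectrum lies in the unit ball and $\|g_0\|_0\le C\epsilon$. A frequency $\xi$ of $h_j$ satisfies $|\xi|>\lambda_j$, and either $\xi\in\Ccal$ or $|\xi|>L_j$. In the first case $m(\xi)\ge c\br\xi^s$ by Proposition~\ref{prop:cone}. In the second case $|\xi|/\lambda_j\ge|\xi|^{\nu/(1+\nu)}$, so that $(1+|\xi|/\lambda_j)^M\ge|\xi|^s$. In both cases the weight in $\|h_j\|_j$ is at least $c\lambda_j^{s-r-1}\br\xi^{r+1}$. Cauchy's estimates in $(p,\zeta)$ now give \eqref{eq:h-bound}, because $\rho_j\ge9\rho$.
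\end{proof}

\subsection{Composition of the transformations}

The terms $h_j$ that were set aside are subsequently composed only with coarser transformations. The derivatives of those transformations are bounded by fixed powers of $\lambda_j$, which the decay in \eqref{eq:h-bound} absorbs.

\begin{proof}[Proof of Theorem~\ref{thm:normal-form}]
We keep the setting of Section~\ref{subsec:elimination} and take $\zeta\in[-2,2]$. All frequency sets used there are symmetric, so $\chi_j$ is real for real $p$. Choose $\beta\in C_c^\infty(B_8)$ with $\beta=1$ on $B_7$. Let $T_j$ be the time-one map of the Hamiltonian $\beta(p)\chi_j$ for $1\le j\le J$, and let $T_j=\id$ for $j>J$. Put
$$
\Psi_0=\id,\qquad \Psi_j=T_j\circ\dots\circ T_1,\qquad \eta_j=\epsilon\lambda_j^{-\kappa/2}.
$$
These maps are smooth symplectic diffeomorphisms of $G\times\R^d$.

\emph{Step 1: Lipschitz bounds.}
By \eqref{eq:chi-bound} and Cauchy's estimates,
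\begin{equation}
|\partial_x^k\partial_{p,\zeta}^l(\beta\chi_j)|\le C\eta_jL_j^{k-1}\qquad(k+l\le r+2).
\label{eq:chi-derivatives}
\end{equation}
Thus $T_j^{\pm1}$ moves $x$ by at most $C\eta_j/L_j$ and $p$ by at most $C\eta_j$. In the norm
$$
[z]_j=|x|+L_j^{-1}|p|,
$$
the Hamiltonian vector field of $\beta\chi_j$ is $C\eta_j$-Lipschitz, and hence so is $T_j^{\pm1}-\id$. The norms $[\,\cdot\,]_j$ decrease with $j$, whereas the norms $L_j[\,\cdot\,]_j$ increase. For small $\epsilon$ we have $\prod_j(1+C\eta_j)\le2$. Consequently,
\begin{equation}
[\Psi_jz-\Psi_jz']_j\le2|z-z'|,\qquad
|\Psi_j^{-1}z-\Psi_j^{-1}z'|\le2\bigl(L_j|x-x'|+|p-p'|\bigr).
\label{eq:lipschitz}
\end{equation}
By the first inequality, the position component of $\Psi_j-\Psi_{j-1}=(T_j-\id)\circ\Psi_{j-1}$ is $C\eta_j$-Lipschitz. Hence the position component of $\Psi_J-\id$ is $C\epsilon$-Lipschitz. By the second, $p\mapsto\Psi_J^{-1}(x,p)$ is $2$-Lipschitz.

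The maps $(T_J\circ\dots\circ T_{j+1})^{\pm1}$ move $x$ by at most $C\eta_j/L_j$ and $p$ by at most $C\eta_j$. Together with the second inequality in \eqref{eq:lipschitz}, this yields
\begin{equation}
\|\Psi_J^{\pm1}-\Psi_j^{\pm1}\|_{L^\infty}\le C\eta_j\qquad(j\ge0).
\label{eq:tail}
\end{equation}

\emph{Step 2: higher derivatives.}
Regard $\zeta$ as a variable with $\dot\zeta=0$. Then $\Psi_j$ is the time-$j$ map of the field $Y_t$ that equals the Hamiltonian field of $\beta\chi_i$ for $i-1<t\le i$. By \eqref{eq:chi-derivatives},
$$
\int_0^j\|D^kY_t\|_{L^\infty}\,dt\le CL_j^k\quad(k\le r+1),\qquad
\int_0^j\|\partial_\zeta Y_t\|_{L^\infty}\,dt\le C .
$$
The argument of Step 1 and Duhamel's formula bound the propagator of the linearized equation, between any two times $0\le t'\le t\le j$, by $CL_j$. Let $A_k$ be the supremum of the $k$th derivatives of the flow in $(z,\zeta)$ over $0\le t\le j$. Then $A_1\le CL_j$. For $2\le k\le r+1$, differentiating the equation and applying Duhamel's formula gives
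$$
A_k\le CL_j\sum_{n=2}^kL_j^n\sum_{\substack{k_1+\dots+k_n=k\\k_i\ge1}}A_{k_1}\cdots A_{k_n}.
$$
By induction, $A_k\le CL_j^{4k-3}\le C\lambda_j^{8k}$.

\emph{Step 3: the transformed Hamiltonian.}
For small $\epsilon$, the orbits of $Y_t$ that start in $Z_6$ remain in $Z_7$, where $\beta=1$. Along these orbits, Taylor's formula and \eqref{eq:ad-bound} identify $\exp(\ad_j)$ in \eqref{eq:lie} with composition by $T_j$. Applying \eqref{eq:lie} and \eqref{eq:split} for $j=J,\dots,1$ gives, on $Z_6$,
$$
\bigl(\tfrac12|p|^2+u+\zeta u'\bigr)\circ\Psi_J=\tfrac12|p|^2+R,\qquad
R=g_0+\sum_{j=0}^{J-1}h_j\circ\Psi_j .
$$
By \eqref{eq:h-bound}, Step 2, and the choice $s=10(r+1)$,
\begin{equation}
\|R\|_{C^{r+1}(Z_6\times[-2,2])}\le C\epsilon\sum_{j\ge0}\lambda_j^{9(r+1)-s}\le C\epsilon .
\label{eq:R-bound}
\end{equation}

\emph{Step 4: potentials with bounded spectrum.}
At a fixed real $\zeta$, the pair $(\Psi_J,R)$ depends only on the potential $u+\zeta u'$. This defines $\Psi_u$ and $R_u$ when $\widehat u$ has bounded support. Taking $u'=0$ and $\epsilon=4\|u\|_\Acal$ proves (i) and (iii). Property (iv) holds because $\Psi_u$ is symplectic.

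For (ii) with $u\ne v$, take $\epsilon=4\epsilon_0$ and $u'=\epsilon_0(v-u)/\|v-u\|_\Acal$. Then $v$ corresponds to $\zeta=\|v-u\|_\Acal/\epsilon_0\le2$. If $u=v$, take $u'=0$. The first estimate follows from \eqref{eq:R-bound}. By \eqref{eq:lipschitz} and Step 2, the maps $\Psi_j^{\pm1}$ are $CL_j^2$-Lipschitz in $(z,\zeta)$. With $\Delta=|z-z'|+\|u-v\|_\Acal$, the bound \eqref{eq:tail} therefore gives
$$
|\Psi_u^{\pm1}(z)-\Psi_v^{\pm1}(z')|\le C\lambda_j^{-\kappa/2}+C\lambda_j^3\Delta\qquad(j\ge0).
$$
Choosing $\lambda_j$ comparable to $\Delta^{-1/4}$ proves the second estimate.

\emph{Step 5: general potentials.}
Let $\widehat u^{(n)}(\xi)=\theta(\xi/n)\widehat u(\xi)$, where $\theta\in C_c^\infty$ is even, $0\le\theta\le1$, and $\theta(0)=1$. Then $\|u^{(n)}\|_\Acal\le\|u\|_\Acal$ and $u^{(n)}\to u$ in $\Acal$. By (ii), the functions $R_{u^{(n)}}$ converge in $C^r$ and the maps $\Psi_{u^{(n)}}^{\pm1}$ converge uniformly. The limiting maps are mutually inverse and preserve volume, and (i)--(iii) pass to the limit.

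Orbits of $K_{u^{(n)}}$ converge to those of $K_u$ on compact time intervals. Hence the integral form of $\dot x=p$ passes to the limit as well. If $u$ has bounded first and second derivatives, then $\nabla u^{(n)}\to\nabla u$ uniformly, and the same argument applies to $\dot p=-\nabla u(x)$.
\end{proof}

\section{Resolution-stable exact Hamiltonian dynamics}
\label{sec:dynamics}

The potentials \eqref{eq:family} need not be small. This section shows that they become small in $\Acal$ after magnification by a power of $b$. The normal form then describes short trajectories uniformly in $N$, which suffices both for flow convergence and for a global spectral gap.

\subsection{Localization at a matched scale}

Fix a nonresonant pair and a function $\psi\in C_c^\infty(\R^d)$ equal to one on $\{|y|\le|p_0|+7\}$. Let $x_0\in\R^d$, and let $\ell=b^{-n_0}$ with $n_0\in\N$ and $\ell\br{x_0}\le1$. With $y_N=W_{\min(N,n_0)}(x_0)$, define
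\begin{align*}
v_N(y)&=\psi(y)\,[W_N(x_0+\ell y)-y_N],\\
u_N(y)&=\psi(y)\,[V(x_0+\ell y)-V(x_0)]+F(y_N+v_N(y))-F(y_N).
\end{align*}
Where $\psi=1$, the function $u_N(y)$ differs from $U_N(x_0+\ell y)$ by a constant. For finite $N$, an orbit $(y(t),p(t))$ of $\frac12|p|^2+u_N$ in that region therefore gives the orbit $(x_0+\ell y(t/\ell),p(t/\ell))$ of $H_N$.

\begin{proposition}[Smallness after localization]
\label{prop:localization}
Uniformly in $x_0$ and $\ell$,
$$
\|u_N\|_\Acal\le C(\ell\br{x_0})^{3\kappa}\quad(N\le\infty),\qquad
\|u_N-u_{N'}\|_\Acal\le C(ab^{3\kappa})^N\quad(n_0\le N\le N'\le\infty).
$$
\end{proposition}

\begin{proof}
A level $n\le\min(N,n_0)$ contributes
$$
a^n\psi(y)\,[\phi_n(b^nx_0+b^{n-n_0}y)-\phi_n(b^nx_0)]
$$
to $v_N$. By the first inequality in \eqref{eq:algebra}, its $\Acal^+$ norm is at most $Ca^nb^{n-n_0}$. A level $n_0<n\le N$ contributes a combination of the functions $a^n\psi(y)e^{ib^{n-n_0}k\cdot y}$, $k\in\Kcal$, with bounded coefficients. By the second inequality, its norm is at most $Ca^nb^{3\kappa(n-n_0)}$. Since $3\kappa\le1$, both bounds are at most $C\ell^{3\kappa}(ab^{3\kappa})^n$.

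Sum over $n$ and apply Proposition~\ref{prop:composition}, noting that $y_N$ does not depend on $N$ for $N\ge n_0$. Finally, the term containing $V$ is independent of $N$, and its $H^{s+d+1}$ norm is at most $C\ell\br{x_0}$.
\end{proof}

Suppose now that $\ell\br{x_0}\le c_0$, where $c_0$ is small and depends on the pair. Theorem~\ref{thm:normal-form} then applies to every $u_N$. Write $\Phi^K_t$ for the flow of a Hamiltonian $K$. For $|y|\le1$, $p\in B_4$, $|t|\le1$, and $N\le\infty$, the map
\begin{equation}
\Xi^N_t=\Psi_{u_N}\circ\Phi_t^{K_{u_N}}\circ\Psi_{u_N}^{-1}
\label{eq:conjugacy}
\end{equation}
is well defined at $(y,p)$, since by part (i) the intermediate orbit stays in $Z_5$. Part (i) also gives
\begin{equation}
|\Xi^N_t(y,p)-(y+tp,p)|\le C\|u_N\|_\Acal\le\rho/b .
\label{eq:ballistic}
\end{equation}
In particular, the position stays in the region where $\psi=1$. By part (iv), for finite $N$ the map $\Xi^N_t$ is exactly $\Phi^N_{\ell t}$, written in the variable $y=(x-x_0)/\ell$.

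\subsection{Convergence of the exact flows}

Each of the three factors in \eqref{eq:conjugacy} has a refinement limit, although the vector field of $H_N$ may have none.

\begin{theorem}[Flow convergence away from resonant momenta]
\label{thm:flow}
Under the assumptions of Section~\ref{subsec:family}, every $z\in\R^d\times(\R^d\setminus\Sigma)$ has a time $t_*(z)\in(0,\infty]$ with the following property. For each $T<t_*(z)$ there are a neighborhood $O$ of $z$ and constants $C,\gamma>0$ such that
\begin{equation}
\sup_{0\le t\le T}|\Phi^N_t(z_1)-\Phi^{N'}_t(z_2)|\le C\bigl(|z_1-z_2|+a^N\bigr)^\gamma
\label{eq:flow}
\end{equation}
for all $z_1,z_2\in O$ and $N\le N'<\infty$. On $O$, the limit $\Phi_t=\lim_N\Phi^N_t$ is H\"older continuous, preserves volume, conserves $H_\infty$, and satisfies $\dot x=p$. If $t_*(z)<\infty$, then the momentum $p(t)$ of $\Phi_t(z)$ satisfies
$$
\dist(p(t),\Sigma)\longrightarrow0\qquad\text{as }t\uparrow t_*(z).
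$$
\end{theorem}

\begin{proof}
The functions $F(W_N)$ are uniformly bounded and $|V(x)|\le C\br x^2$. For bounded initial data, energy conservation therefore gives $|\dot x|\le C\br x$. Hence the trajectories are bounded on bounded time intervals, uniformly in $N$. It thus suffices to prove \eqref{eq:flow} for large $N$.

Theorem~\ref{thm:normal-form} and Gronwall's inequality show that the middle factor in \eqref{eq:conjugacy} is Lipschitz in the initial point and in $u_N\in\Acal$. The outer factors are H\"older continuous in both. By Proposition~\ref{prop:localization}, an estimate of the form \eqref{eq:flow} therefore holds on $\{|x-x_0|\le\ell\}\times B_4$ for $0\le t\le\ell$. The limit there is $\Xi^\infty_t$, written in the original variables. It has the stated conservation properties and satisfies $\dot x=p$, by Theorem~\ref{thm:normal-form}. By \eqref{eq:ballistic}, its momentum stays outside $\Sigma$.

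Call $T\ge0$ good if \eqref{eq:flow} holds near $z$, the limit has the stated properties, and $p(t)\notin\Sigma$ for $0\le t\le T$. The time $T=0$ is good. If $T$ is good, apply the local estimate around $\Phi_T(z)$. For large $N$ and a smaller $O$, the set $\Phi^N_T(O)$ lies in its domain. Composing the two estimates shows that $T+\ell$ is good.

Let $t_*(z)$ be the supremum of the good times. By a finite covering, $\ell$ can be bounded below while $\Phi_T(z)$ ranges over a compact subset of $\R^d\times(\R^d\setminus\Sigma)$. If $t_*(z)<\infty$, the trajectory must therefore eventually leave every such set. Since it is bounded, its momentum approaches $\Sigma$.
\end{proof}

For $d=1$ one has $\Sigma=\{0\}$, and convergence up to the first turning point also follows directly from energy conservation. For $d\ge2$ the energy determines only the speed, and the normal form is what controls the direction.

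\subsection{A resolution-uniform spectral gap}

Assume now that
\begin{equation}
\int_{\R^d}e^{-V(x)}\,dx<\infty,\qquad
\liminf_{|x|\to\infty}\frac{|\nabla V(x)|}{|x|}>0 .
\label{eq:confinement}
\end{equation}
Every nondegenerate Gaussian prior satisfies these conditions. Let $\pi_N$ be the probability measure with density proportional to $e^{-U_N}$. Let $P_{N,t}(x,\cdot)$ be the law of the position of $\Phi^N_t(x,p)$ when $p$ is standard Gaussian. For a probability measure $\mu$ on $(0,\infty)$, the exact HMC kernel with duration law $\mu$ is
$$
P_N=\int P_{N,t}\,\mu(dt).
$$
It is self-adjoint on $L^2(\pi_N)$, by momentum reversal.

Theorem~\ref{thm:flow} gives only H\"older bounds for the full flow. The final position, however, depends on the initial momentum in a uniformly Lipschitz way. This yields a minorization.

\begin{proposition}[Uniform minorization]
\label{prop:minorization}
Fix a nonresonant pair. There are $c_1\in(0,1]$ and $c>0$ such that, for every finite $N$, every $x\in\R^d$, and every $0<t\le\tau(x):=c_1/\br x$,
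$$
P_{N,t}(x,A)\ge c\,t^{-d}\,|A\cap(x+tB_1)|\qquad\text{for all Borel sets }A.
$$
This bound is already obtained from the momenta $p\in\overline B_2$, and for these momenta the position of $\Phi^N_t(x,p)$ is within distance one of $x$.
\end{proposition}

\begin{proof}
Take $c_1\le c_0/b$ and $x_0=x$. Choose $\ell=b^{-n_0}$ with $t\le\ell<bt$, and put $\sigma=t/\ell\in(1/b,1]$. Let $Y(p)$ be the position component of $\Xi^N_\sigma(0,p)$. The position of $\Phi^N_t(x,p)$ is $x+\ell Y(p)$, which is within distance one of $x$ when $c_1$ is small.

By \eqref{eq:conjugacy} and the two assertions of Theorem~\ref{thm:normal-form}(iii), the map $Y$ is $C$-Lipschitz on $\overline B_2$. By \eqref{eq:ballistic}, $|Y(p)/\sigma-p|\le\rho$. For $v\in B_1$, the map $p\mapsto v+p-Y(p)/\sigma$ therefore sends $\overline B_2$ into itself. Brouwer's theorem gives $Y(\overline B_2)\supset\sigma B_1$. Hence every Borel set $A'\subset\sigma B_1$ satisfies
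$$
|A'|\le C\,|\{p\in\overline B_2:Y(p)\in A'\}|.
$$
Since the Gaussian density is bounded below on $\overline B_2$, the result follows by rescaling.
\end{proof}

\begin{theorem}[Resolution-uniform mixing]
\label{thm:gap}
Suppose that the assumptions of Section~\ref{subsec:family} and \eqref{eq:confinement} hold, and that $\mu$ has a nonzero absolutely continuous part. Then there is $c_*>0$ such that, for every finite $N$, every $n\ge1$, and every $f\in L^2(\pi_N)$,
$$
\|P_N^nf-\pi_N(f)\|_{L^2(\pi_N)}\le(1-c_*)^n\,\|f-\pi_N(f)\|_{L^2(\pi_N)} .
$$
\end{theorem}

\begin{proof}
Let $f$ be real, and regard it as a function on phase space with the invariant probability measure $\widetilde\pi_N\propto e^{-H_N}$. Put $\Ecal(f)=\langle f,(I-P_N)f\rangle_{L^2(\pi_N)}$.

\emph{Step 1: reduction to short times.}
Let $\varsigma$ be the spectral measure of $f$ for the unitary group of composition with $\Phi^N_t$. Then $\langle f,P_{N,t}f\rangle=\int\cos(t\omega)\,\varsigma(d\omega)$. The assumption on $\mu$ gives
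$$
\int(1+\cos t\omega)\,\mu(dt)\ge c,\qquad
\int(1-\cos t\omega)\,\mu(dt)\ge c\min(1,\omega^2).
$$
Indeed, both integrals are continuous and positive for $\omega\ne0$. The Riemann--Lebesgue lemma handles large $|\omega|$, and Fatou's lemma handles small $|\omega|$. The first inequality yields $P_N\ge(-1+c)I$. It remains to prove $\operatorname{Var}_{\pi_N}(f)\le C\Ecal(f)$.

By the second inequality, the function $E(z)=\int_0^2|f(\Phi^N_{t'}z)-f(z)|^2\,dt'$ satisfies $\int E\,d\widetilde\pi_N\le C\Ecal(f)$. For $0\le t\le1$, compare both $f(z)$ and $f(\Phi^N_tz)$ with $f(\Phi^N_{t'}z)$ and average over $1\le t'\le2$. This gives
$$
|f(\Phi^N_tz)-f(z)|^2\le2E(z)+2E(\Phi^N_tz).
$$
If $p\in\overline B_2$ and $t\le\tau(x)$, the position $x_t$ of $\Phi^N_tz$ satisfies $|x_t-x|\le1$. Hence
$$
\mathbf 1_{\{p\in\overline B_2\}}\frac{\mathbf 1_{\{t\le\tau(x)\}}}{\tau(x)}
\le2\,\frac{\mathbf 1_{\{t\le2\tau(x_t)\}}}{\tau(x_t)} .
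$$
Using the invariance of $\widetilde\pi_N$ at each fixed $t$, we conclude that
\begin{equation}
\int_{\{p\in\overline B_2\}}\frac1{\tau(x)}\int_0^{\tau(x)}|f(\Phi^N_tz)-f(z)|^2\,dt\,\widetilde\pi_N(dz)
\le10\int E\,d\widetilde\pi_N\le C\Ecal(f).
\label{eq:short-time}
\end{equation}

\emph{Step 2: comparison with a form independent of $N$.}
Fix a small $\delta\in(0,\frac12]$, depending on the pair. For $(1-\delta)\tau(x)\le t\le\tau(x)$ we have $tB_1\supset\tau(x)B_{1/2}$. The densities of $\pi_N$ are uniformly comparable to $e^{-V}$. Thus Proposition~\ref{prop:minorization} and \eqref{eq:short-time} imply
$$
\int I_f\,e^{-V}dx\le C\Ecal(f),\qquad
I_f(x)=\tau(x)^{-d}\int_{x+\tau(x)B_{1/2}}|f(y)-f(x)|^2\,dy .
$$
Define the symmetric kernel
$$
k(x,x')=[\tau(x)\tau(x')]^{-d/2}\,\mathbf 1_{\{|x-x'|\le\delta\min(\tau(x),\tau(x'))\}}
$$
and the form
\begin{equation}
\Dcal(f)=\iint k(x,x')\,e^{-[V(x)+V(x')]/2}\,|f(x)-f(x')|^2\,dx\,dx' .
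\label{eq:form}
\end{equation}
Suppose $k(x,x')>0$. Since $\tau$ is $1$-Lipschitz and $\delta$ is small, the balls in the definitions of $I_f(x)$ and $I_f(x')$ both contain $x+\tau(x)B_{1/4}$. Averaging over this common ball gives
$$
|f(x)-f(x')|^2\le C\,[I_f(x)+I_f(x')].
$$
Also $|V(x)-V(x')|\le C$ for such $x,x'$, and $\sup_x\int k(x,x')\,dx'<\infty$. It follows that $\Dcal(f)\le C\Ecal(f)$.

The form $\Dcal$ involves only the baseline $V$. Appendix~\ref{app:poincare} proves that
\begin{equation}
\inf_{\bar f\in\R}\int|f-\bar f|^2e^{-V}dx\le C\Dcal(f).
\label{eq:poincare}
\end{equation}
Comparing $\pi_N$ with $e^{-V}dx$ once more gives $\operatorname{Var}_{\pi_N}(f)\le C\Ecal(f)$.
\end{proof}

\section{Invariant tori and the role of the dilation structure}
\label{sec:tori}

For periodic potentials at small coupling, the normal form holds on the whole configuration space and gives information for all time. We first combine it with the classical KAM theorem. We then show that the conclusion fails for a hierarchy that is equally sparse but has a dense set of directions.

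\subsection{Persistence of tori in the rough limit}

We use the following consequence of \cite[Theorems A and B]{Bounemoura}, taken with Diophantine exponent $d$ and regularity $r=2d+3$; see also \cite{Poschel82,Salamon}.

\begin{theorem}[Classical KAM theorem]
\label{thm:classical}
Let $d\ge2$, let $B\subset\R^d$ be a ball, and let $\delta>0$. There are $\epsilon>0$ and a measurable set $\Omega\subset B$ of Diophantine vectors, with $|B\setminus\Omega|\le\delta$, such that the following holds whenever $\|R\|_{C^r(\T^d\times B)}\le\epsilon$. For every $\omega\in\Omega$ there is a $C^1$ Lagrangian embedding $\iota:\T^d\to\T^d\times B$, within $C^1$ distance $\delta$ of $\vartheta\mapsto(\vartheta,\omega)$, such that the curves $\iota(\vartheta+t\omega)$ are orbits of $\frac12|p|^2+R$. These tori cover $\T^d\times B$ up to a set of measure at most $\delta$.
\end{theorem}

Small coupling in the next statement is equivalent, by a rescaling of time, to high energy at unit coupling.

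\begin{theorem}[Invariant tori for Weierstrass potentials]
\label{thm:tori}
In addition to the assumptions of Section~\ref{subsec:family}, suppose that $d\ge2$, that $b$ is an integer, that $\Kcal\subset\Z^d$, and that $V$ is $2\pi\Z^d$-periodic. Given a ball $B\subset\R^d$ and $\delta>0$, there are a set $\Omega\subset B$ with $|B\setminus\Omega|\le\delta$ and constants $\varepsilon_*,C,\gamma>0$ such that the following holds for $0<\varepsilon\le\varepsilon_*$ and all $N\in\N\cup\{\infty\}$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.6em]
\item For every $\omega\in\Omega$, there are a constant $E_{N,\omega}$ and a function $S\in C^1(\R^d)$ with periodic gradient $w_{N,\omega}=\nabla S$ such that
$$
\tfrac12|w_{N,\omega}|^2+\varepsilon U_N=E_{N,\omega},\qquad \|w_{N,\omega}\|_{C^\gamma}\le C .
$$
There is a bi-Lipschitz homeomorphism $X$ of $\T^d$ for which every curve $X(\vartheta+t\omega)$ solves $\dot x=w_{N,\omega}(x)$. For finite $N$, the graph of $w_{N,\omega}$ is invariant under the flow of $\frac12|p|^2+\varepsilon U_N$.
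\item For each $N$, these graphs cover $\T^d\times B$ up to a set of measure at most $\delta$.
\item For every $\omega\in\Omega$ and every finite $N$, $\|w_{N,\omega}-w_{\infty,\omega}\|_{L^\infty}\le Ca^{\gamma N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:thin} and Vitali's covering theorem, finitely many disjoint balls $B_1\subset B$, each coming from a nonresonant pair, cover $B$ up to arbitrarily small measure. It suffices to treat one of them, with an arbitrarily small $\delta$.

By \eqref{eq:algebra} and \eqref{eq:parameters}, the functions $W_N$ are bounded in $\Acal^+(\T^d)$. Proposition~\ref{prop:composition} shows that $u=\varepsilon U_N$ satisfies $\|u\|_\Acal\le C\varepsilon$ for all $N\le\infty$. For small $\varepsilon$, we may therefore apply Theorem~\ref{thm:normal-form} to $u$ and Theorem~\ref{thm:classical} to $R_u$. Write
$$
\Psi_u\circ\iota=(X,P).
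$$
By Theorem~\ref{thm:normal-form}(iii), the periodic map $X-\id$ is $\frac12$-Lipschitz when $\varepsilon$ and $\delta$ are small. Thus $X$ is a bi-Lipschitz homeomorphism, and $w=P\circ X^{-1}$ is uniformly H\"older continuous by part (ii) of that theorem. The function $K_u\circ\iota$ is constant, since the linear flow has dense orbits. Hence $\frac12|w|^2+u$ is constant. The assertions about orbits follow from part (iv).

To see that $w$ is a gradient, take the approximations $u^{(n)}$ from Step 5 of the proof of Theorem~\ref{thm:normal-form}. Each $\Psi_{u^{(n)}}\circ\iota$ is a $C^1$ Lagrangian embedding whose position component obeys the same Lipschitz bound as $X$. Its image is therefore the graph of a curl-free $C^1$ field. These fields converge uniformly to $w$, so $w=\nabla S$ for some $S\in C^1(\R^d)$. This proves (i). Part (ii) follows because $\Psi_u$ preserves volume and moves points by at most $C\varepsilon$.

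For (iii), we use a quantitative form of a convexity argument familiar from Mather theory; compare \cite{FGS}. Omit the index $\omega$. Let $\bar w_N$ be the mean of $w_N$, and let $\mu_N$ be the image of normalized Haar measure under the corresponding map $X_N$. For any $N'\le\infty$, the function $S_{N'}(X_N(\vartheta))-\bar w_{N'}\cdot\vartheta$ is periodic. Its derivative along $\omega$ has mean zero, so
$$
\int w_N\cdot w_{N'}\,d\mu_N=\omega\cdot\bar w_{N'} .
$$
Subtracting the two energy identities gives
$$
E_{N'}-E_N=\varepsilon(U_{N'}-U_N)+w_N\cdot(w_{N'}-w_N)+\tfrac12|w_{N'}-w_N|^2 .
$$
Integrate against $\mu_N$, exchange $N$ and $N'$, and add the two results. With $N'=\infty$ we obtain
$$
\int|w_\infty-w_N|^2\,d\mu_N\le4\varepsilon\|U_\infty-U_N\|_{L^\infty}\le Ca^N .
$$
Since $X_N$ is $\frac32$-Lipschitz, $\mu_N$ dominates a fixed multiple of Lebesgue measure. Interpolating this $L^2$ bound with the uniform H\"older bound proves (iii), after decreasing $\gamma$.
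\end{proof}

For example, the theorem applies to the nonseparable planar potential
$$
\sum_{n\ge0}a^n\bigl[\cos(b^nx_1)+\cos(b^nx_2)+\cos(b^n(x_1+x_2))\bigr]
$$
for every integer $b\ge2$ and every $0<a<1$, however close to one.

\subsection{Destruction of tori in a rotated hierarchy}

Identify $\R^2$ with $\mathbb C$. Let $k_n=(3+4i)^n\in\Z^2$, and define
$$
\widetilde U_N(x)=\sum_{n=0}^Na^n\cos(k_n\cdot x).
$$
There is a single mode at each scale, and $|k_n|=b^n$ with $b=5$. Successive modes are also rotated by the angle $\alpha=\arg(3+4i)$. For $n\ge1$ one has $k_n\equiv3+4i\pmod 5$. It follows that the two coordinates of $k_n$ are coprime and that $\alpha/\pi$ is irrational.

\begin{theorem}[Lacunarity is not sufficient]
\label{thm:rotated}
Let $\frac15<a<1$ and $\varepsilon>0$, and let $I$ be a compact subset of $(\varepsilon/(1-a),\infty)$. For all sufficiently large finite $N$ and all $E\in I$, the equation
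$$
\tfrac12|\nabla S|^2+\varepsilon\widetilde U_N=E
$$
has no solution $S\in C^1(\R^2)$ with periodic gradient.
\end{theorem}

The proof uses the converse KAM principle that orbits on an invariant Lagrangian graph minimize the action; see \cite{MMS}.

\begin{proof}
By scaling, take $\varepsilon=1$. Suppose that solutions $S_N$ with energies $E_N\in I$ exist for infinitely many $N$. Their gradients $w_N$ satisfy $c\le|w_N|\le C$. Every Lipschitz curve obeys
$$
\tfrac12|\dot x|^2-\widetilde U_N(x)\ge\frac d{dt}S_N(x)-E_N,
$$
with equality when $\dot x=w_N(x)$. Integral curves of $w_N$ exist by Peano's theorem. By this inequality they minimize the action with fixed endpoints, and hence solve Newton's equation.

\emph{Step 1: a sign condition at the finest scales.}
Fix $j\ge0$ and $0<\delta\le1$, and put $n=N-j$. We claim that, for large $N$, the function $k_n\cdot w_N$ has no zero on
$$
A_{n,\delta}=\{x\in\T^2:\dist(k_n\cdot x,2\pi\Z)\ge\delta\}.
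$$
Otherwise, along a subsequence, let $x(t)$ be an integral curve starting at such a zero. Set
$$
T=(ab^2)^{-n/2},\qquad \theta_l(\sigma)=k_l\cdot x(T\sigma).
$$
Newton's equation gives
\begin{equation}
\theta_n''=\sum_{l=0}^{n+j}(ab)^{l-n}\cos((l-n)\alpha)\sin\theta_l,\qquad \theta_n'(0)=0 .
\label{eq:pendulum}
\end{equation}
On bounded intervals of $\sigma$, the velocity $\dot x$ changes by $O(T(ab)^N)=O(a^{n/2})$. It is initially perpendicular to $k_n$. For a fixed difference $l-n\ne0$, the irrationality of $\alpha/\pi$ therefore gives
$$
|\theta_l'|\ge cTb^n=ca^{-n/2},\qquad |\theta_l''|\le C
$$
on such intervals, for large $N$. Integration by parts shows that $e^{i\theta_l}$ converges weakly to zero in $L^2_{\rm loc}$. Since $ab>1$, the coefficients in \eqref{eq:pendulum} are dominated by a summable sequence in $l-n$. After subtracting a multiple of $2\pi$ and passing to a subsequence, $\theta_n$ thus converges in $C^1_{\rm loc}$ to a solution of
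$$
y''=\sin y,\qquad y'(0)=0,\qquad y(0)\in[\delta,2\pi-\delta].
$$

Let $\eta$ be Lipschitz with compact support, and compare $x(t)$ with $x(t)+b^{-2n}k_n\eta(t/T)$. The difference of their actions, divided by $Ta^n$, is
$$
\int\Bigl(\theta_n'\eta'+\tfrac12\eta'^2\Bigr)d\sigma
-\sum_{l=0}^{n+j}a^{l-n}\int\Bigl[\cos\bigl(\theta_l+b^{l-n}\cos((l-n)\alpha)\,\eta\bigr)-\cos\theta_l\Bigr]d\sigma\ \ge0 .
$$
The $l$th term is $O((ab)^{l-n})$. For fixed $l-n\ne0$, it tends to zero by the weak convergence above. In the limit, $y$ minimizes $\int(\frac12y'^2+1-\cos y)\,d\sigma$ on every bounded interval, with fixed endpoints.

Conservation of $\frac12y'^2+\cos y$ keeps $y$ in $[\delta,2\pi-\delta]$. Its action on $[0,L]$ is therefore at least $(1-\cos\delta)L$. A path that moves to $0$ in unit time, waits there, and then moves to $y(L)$ in unit time has action bounded independently of $L$. This contradiction proves the claim.

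\emph{Step 2: rigidity of the direction.}
Since the coordinates of $k_n$ are coprime, $A_{n,\delta}$ is connected and has normalized measure $1-\delta/\pi$. Hence $k_{N-j}\cdot w_N$ has constant sign on $A_{N-j,\delta}$ for large $N$. This sign does not depend on $\delta$, because the sets are nested.

Pass to a diagonal subsequence along which $E_N\to E$, $k_N/|k_N|\to e_0$, and the sign for each $j$ is eventually a constant $\sigma_j$. We may also assume that the law of $w_N/|w_N|$ under normalized Lebesgue measure converges weakly. Let $e_j$ be $e_0$ rotated by $-j\alpha$. Since $\delta$ is arbitrary, the limiting law is supported on the unit vectors $v$ satisfying
$$
\sigma_j\,e_j\cdot v\ge0\qquad\text{for every }j\ge0 .
$$
The vectors $e_j$ are dense in the circle, so any two distinct unit vectors are strictly separated by some line $e_j^\perp$. The limiting law is therefore a point mass at some $v$. Consequently,
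$$
w_N\longrightarrow v\sqrt{2(E-\widetilde U_\infty)}\qquad\text{in }L^1(\T^2).
$$
The limit is curl-free in the sense of distributions. Thus $\widetilde U_\infty$ is invariant under translations perpendicular to $v$, and all its frequencies are parallel to $v$. This is false for $k_0$ and $k_1$.
\end{proof}

\subsection{Interpretation and limitations}

In the scale inverse problem of \cite{DengYang}, the negative log-likelihood is a quadratic function of six cosine Weierstrass sums. In their porous-medium and Darcy problems with a fixed quadrature rule or grid, it is a smooth function of finitely many nodal values of such sums. All three likelihoods thus have the form $F(W_N)$. Theorems~\ref{thm:flow} and \ref{thm:gap} apply to them with an unrestricted Gaussian prior. The positivity constraint imposed in \cite{DengYang} is not treated here.

The results concern exact integration, so they are compatible with the divergence of the classical half-kick. Theorem~\ref{thm:gap} bounds the number of HMC transitions independently of the resolution. It does not bound the work needed to compute one transition. The constants depend on the dimension and on the model, and we have not estimated them.

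The time $t_*(z)$ may be short, and we make no claim about convergence of the flows after it. In particular, we do not prove that the kernels $P_N$ converge. Finally, Proposition~\ref{prop:thin} uses the finiteness of $\Kcal$, and general smooth periodic profiles are not covered.

\section{Conclusion}
\label{sec:conclusion}

For trigonometric Weierstrass hierarchies, divergence of the force does not imply degeneration of the exact dynamics. Away from a closed null set of momenta, and locally in space or at small coupling, the roughness is absorbed by a H\"older change of variables that converges under refinement. The remaining Hamiltonian has enough derivatives for classical methods. This gives convergent flows away from the resonant momenta, a resolution-uniform spectral gap for exact HMC with randomized duration and Gaussian-type confinement, and invariant tori for weakly coupled periodic models. None of these conclusions restricts the H\"older exponent of the limit. The rotated example shows that the persistence of tori depends on the directions of the hierarchy, and not only on its amplitudes and wavelengths.

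\appendix

\section{Composition in the adapted algebra}
\label{app:composition}

This appendix proves Proposition~\ref{prop:composition} by the classical device of writing $F$ as a Fourier integral. All arguments of $F$ lie in a fixed ball, so we may assume $F\in C_c^\infty(\R^{d'})$. With $w_t=g+t(f-g)$,
$$
F(y_0+f)-F(y_0+g)=\int_{\R^{d'}}\int_0^1\widehat F(\omega)\,e^{i\omega\cdot y_0}\;i\omega\cdot(f-g)\;e^{i\omega\cdot w_t}\,dt\,d\omega .
$$
Since $\widehat F$ decays rapidly, it suffices to show that multiplication by $e^{i\omega\cdot w_t}$ has norm at most $C\br\omega^C$ on $\Acal$.

Split $w_t=w'+w''$, where $w'$ contains the frequencies $|\xi|\le L:=\br\omega^{1/\kappa}$. Both parts are real. Since
$$
\|\omega\cdot w''\|_\Acal\le|\omega|\,L^{-\kappa}\|w_t\|_{\Acal^+}\le A,
$$
multiplication by $e^{i\omega\cdot w''}$ has norm at most $e^A$.

Compactness of $\T^d$, or the support assumption on $\R^d$, gives $\|w_t\|_{L^2}\le C$. Each derivative of $w'$ of order $k$ is therefore bounded by $CL^k$ in both $L^2$ and $L^\infty$. The chain rule and \eqref{eq:algebra} yield
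$$
\|e^{i\omega\cdot w'}-1\|_\Acal\le C\|e^{i\omega\cdot w'}-1\|_{H^{s+d+1}}\le C(\br\omega L)^{s+d+1}.
$$
This is polynomial in $\br\omega$, as required.

\section{A nonlocal Poincar\'e inequality for the baseline}
\label{app:poincare}

This appendix proves \eqref{eq:poincare} for the form \eqref{eq:form}. The argument is a jump-kernel version of the Lyapunov method in \cite{BBCG}. Expanding the square in $\Dcal(f)$, using the symmetry of $k$, and applying
$$
2e^{-[V(x)+V(x')]/2}f(x)f(x')\le e^{-V(x)}f(x)^2+e^{-V(x')}f(x')^2,
$$
we obtain
$$
\Dcal(f)\ge2\int Qf^2e^{-V}dx,\qquad
Q(x)=\int k(x,x')\bigl(e^{[V(x)-V(x')]/2}-1\bigr)\,dx' .
$$
The function $Q$ is bounded. Substitute $x'=x+\tau(x)v$ and let $|x|\to\infty$. Uniformly for $|v|\le\delta$, we have $\tau(x')/\tau(x)\to1$ and $V(x')-V(x)=\tau(x)\nabla V(x)\cdot v+o(1)$. Hence
$$
Q(x)=\int_{|v|\le\delta}\Bigl[\cosh\bigl(\tfrac12\tau(x)\nabla V(x)\cdot v\bigr)-1\Bigr]dv+o(1).
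$$
By \eqref{eq:confinement}, $Q\ge c>0$ outside some cube $D$. It follows that
\begin{equation}
\int f^2e^{-V}dx\le C\Dcal(f)+C\int_Df^2\,dx .
\label{eq:lyapunov}
\end{equation}

Partition $D$ into finitely many equal cubes, so small that $k(x,x')\ge c$ whenever $x$ and $x'$ lie in the same cube or in adjacent cubes. The variance of $f$ on each small cube is at most $C\Dcal(f)$, and so is the squared difference between its means on adjacent cubes. Summing along chains of adjacent cubes gives $\int_D|f-\bar f|^2dx\le C\Dcal(f)$, where $\bar f$ is the mean of $f$ on $D$. Applying \eqref{eq:lyapunov} to $f-\bar f$ proves \eqref{eq:poincare}.

\begin{thebibliography}{99}

\bibitem{AllaireBriane}
G.~Allaire and M.~Briane, \emph{Multiscale convergence and reiterated homogenisation}, Proc. Roy. Soc. Edinburgh Sect. A \textbf{126} (1996), 297--342.

\bibitem{Ambrosio}
L.~Ambrosio, \emph{Transport equation and Cauchy problem for $BV$ vector fields}, Invent. Math. \textbf{158} (2004), 227--260.

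\bibitem{ADNR}
C.~Andrieu, A.~Durmus, N.~N\"usken, and J.~Roussel, \emph{Hypocoercivity of piecewise deterministic Markov process-Monte Carlo}, Ann. Appl. Probab. \textbf{31} (2021), 2478--2517.

\bibitem{BBCG}
D.~Bakry, F.~Barthe, P.~Cattiaux, and A.~Guillin, \emph{A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case}, Electron. Commun. Probab. \textbf{13} (2008), 60--66.

\bibitem{BS}
N.~Bou-Rabee and J.~M. Sanz-Serna, \emph{Randomized Hamiltonian Monte Carlo}, Ann. Appl. Probab. \textbf{27} (2017), 2159--2194.

\bibitem{Bounemoura}
A.~Bounemoura, \emph{Positive measure of KAM tori for finitely differentiable Hamiltonians}, J. \'Ec. polytech. Math. \textbf{7} (2020), 1113--1132; arXiv:1812.03067.

\bibitem{ChampagnatJabin}
N.~Champagnat and P.-E. Jabin, \emph{Well posedness in any dimension for Hamiltonian flows with non $BV$ force terms}, Comm. Partial Differential Equations \textbf{35} (2010), 786--816.

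\bibitem{ChengWang}
C.-Q. Cheng and L.~Wang, \emph{Destruction of Lagrangian torus for positive definite Hamiltonian systems}, Geom. Funct. Anal. \textbf{23} (2013), 848--866.

\bibitem{DengYang}
Z.~Deng and X.~Yang, \emph{Posterior convergence without force convergence: resolution-stable sampling for rough Bayesian inverse problems}, arXiv:2608.18365 (2026).

\bibitem{Duane}
S.~Duane, A.~D. Kennedy, B.~J. Pendleton, and D.~Roweth, \emph{Hybrid Monte Carlo}, Phys. Lett. B \textbf{195} (1987), 216--222.

\bibitem{FGS}
A.~Fathi, A.~Giuliani, and A.~Sorrentino, \emph{Uniqueness of invariant Lagrangian graphs in a homology or a cohomology class}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) \textbf{8} (2009), 659--680.

\bibitem{Hardy}
G.~H. Hardy, \emph{Weierstrass's non-differentiable function}, Trans. Amer. Math. Soc. \textbf{17} (1916), 301--325.

\bibitem{Lacunary}
\emph{Lacunary Fourier spectra permit KAM theory under merely continuous perturbations}, preprint, arXiv:2612.21825 (2026).

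\bibitem{LuWang}
J.~Lu and L.~Wang, \emph{On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms}, Ann. Appl. Probab. \textbf{32} (2022), 1333--1361.

\bibitem{MMS}
R.~S. MacKay, J.~D. Meiss, and J.~Stark, \emph{Converse KAM theory for symplectic twist maps}, Nonlinearity \textbf{2} (1989), 555--570.

\bibitem{PlechacSimpson}
P.~Plech\'a\v c and G.~Simpson, \emph{Sampling from rough energy landscapes}, Commun. Math. Sci. \textbf{18} (2020), 2271--2303.

\bibitem{Poschel82}
J.~P\"oschel, \emph{Integrability of Hamiltonian systems on Cantor sets}, Comm. Pure Appl. Math. \textbf{35} (1982), 653--696.

\bibitem{Poschel93}
J.~P\"oschel, \emph{Nekhoroshev estimates for quasi-convex Hamiltonian systems}, Math. Z. \textbf{213} (1993), 187--216.

\bibitem{Salamon}
D.~A. Salamon, \emph{The Kolmogorov--Arnold--Moser theorem}, Math. Phys. Electron. J. \textbf{10} (2004), Paper 3.

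\bibitem{VogrincKendall}
J.~Vogrinc and W.~S. Kendall, \emph{Counterexamples for optimal scaling of Metropolis--Hastings chains with rough target densities}, Ann. Appl. Probab. \textbf{31} (2021), 972--1019.

\bibitem{WangYou}
X.~Wang and J.~You, \emph{Admissible Fourier lengths, KAM reducibility, and spectral applications}, arXiv:2609.11025 (2026).

\end{thebibliography}

\end{document}
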